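# Uniform Accuracy of Spherical Tikhonov Wavelets in Satellite Gravity Gradiometry: Fixing, Choosing and Averaging the Regularization Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum error of Tikhonov wavelet solutions over the earth's surface. The gradiometer data cover a fixed orbital sphere and carry white noise of level $\varepsilon$, and the mass density lies in a ball of $\mathcal L^p$, $3/2<p\le\infty$. For Gaussian noise we find the exact worst-case order for three kinds of methods. With $L=\ln(1/\varepsilon)$ and bounded density, the best a priori level gives $L^{-3/2}$, the best level chosen from the data gives $L^{-5/3}$, and the mean over many levels gives the minimax order $L^{-2}$. A priori choice attains the minimax order if and only if $p<4$, and a posteriori choice if and only if $p\le6$. The upper bounds hold for every white noise.

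**Key words.** Severely ill-posed problem, regularization wavelets, uniform norm, a posteriori parameter choice, satellite gravity gradiometry.

## 1 Introduction

A gradiometer mission such as GOCE measures second derivatives of the gravitational potential at orbit altitude. Oceanographers and geodesists need the potential on the ground, and they need it at particular places. For this purpose the largest error over the surface is more informative than its mean square.

We use the spherical model of FREEDEN, PEREVERZEV (2001). The earth's surface is the unit sphere $\Omega$, and the orbital sphere has a fixed radius $r=e^h>1$. We identify the two $\mathcal L^2$-spaces through their spherical harmonic bases and write $f_n$ for the component of degree $n$ of a function $f$. The second radial derivative of the potential $F$ is observed in the form

$$G^\varepsilon=\Lambda F+\varepsilon\xi,\qquad \Lambda F=\sum_{n\ge0}\sigma_nF_n,\qquad \sigma_n=r^{-n-2}(n+1)(n+2).\tag{1}$$

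Here $\xi$ is a white noise, meaning only that

$$\mathbb E(f,\xi)=0,\qquad \mathbb E(f,\xi)(g,\xi)=(f,g),\qquad f,g\in\mathcal L^2(\Omega).\tag{2}$$

Throughout, $L=\ln(1/\varepsilon)$.

Freeden and Pereverzev proved that the Tikhonov wavelets of FREEDEN, SCHNEIDER (1998) have $\mathcal L^2$-error $O(L^{-s})$ on the Sobolev space $\mathcal H_s$, for a wide range of a priori levels. They recommend these wavelets for their space localization, raise the problem of choosing the level from the data, and derive $s=3/2$ from the square-integrability of the mass density. On a Sobolev ball an a posteriori choice can match this order (PEREVERZEV, SCHOCK (2000) for deterministic noise, JAHN (2021) for spectral cut-off in white noise), but under Gaussian noise it cannot improve it.

The earth's density, however, is bounded. How large is the maximum error under this assumption, and does the way of choosing the level then matter? Put

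$$V\rho(x)=\frac1{4\pi}\int_{|y|<1}\frac{\rho(y)}{|x-y|}\,dy,\qquad \mathcal D_p=\{V\rho|_\Omega:\ \|\rho\|_{\mathcal L^p}\le1\},\qquad \tfrac32<p\le\infty,$$

and measure an estimator $\hat F$ by

$$e_p(\hat F)=\sup_{F\in\mathcal D_p}\big\{\mathbb E\|\hat F-F\|_\infty^2\big\}^{1/2}.$$

For Gaussian noise we determine the best order of $e_p$ among Tikhonov solutions with an a priori level, among those with one data-dependent level, and among all estimators. For $p>6$ the three orders are different. With exact data, we also find that $1/3$ is the critical Hölder exponent for uniform convergence along a suitably chosen sequence of levels.

The exponent $1/3$ has a simple origin. Smoothing a cut at degree $N$ over $W$ degrees gives an operator of uniform norm about $\sqrt{N/W}$. Among the $N/W$ bands of width $W$, one carries at most the fraction $W/N$ of the energy, and sharpening the cut there costs only about $W$. The two quantities balance at $W=N^{1/3}$. Conversely, the sphere has room for $N^{2/3}$ converging waves with different foci, and together they spoil every level.

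The closest earlier results concern Fourier series. GRONWALL (1913) found that the Lebesgue constants of the sphere grow like $\sqrt N$, which underlies the a priori order. On the circle, OSKOLKOV (1972) showed that passing to subsequences of partial sums does not improve the order of Lebesgue's estimate on classes with a given modulus of continuity. KUZNETSOVA, PODKORYTOV (2014) average spherical sums on the torus at one fixed point, whereas here the point may move with the degree. For inverse problems on the sphere, localized kernels have been designed by KERKYACHARIAN et al. (2011) in the mildly ill-posed case and by GERHARDS (2014) for downward continuation. Combining regularized solutions linearly is an established idea (CHEN et al. (2015)), and our mean is of de la Vallée Poussin type. The main new point is the a posteriori order, with its exponent $1/3$ and its threshold $p=6$, which we have not found in the literature.

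## 2 Tikhonov wavelets and the mass density

Constants $C,c>0$ depend only on $h$ and $p$ unless another parameter is in play. The numbers $N,M,j,L$ are taken sufficiently large. For a symbol $a$ we write $a[f]=\sum a(n)f_n$. This is the convolution of $f$ with $K_a(x\cdot y)$, where

$$K_a=\sum_n a(n)\frac{2n+1}{4\pi}P_n$$

and $P_n$ is the Legendre polynomial. Let $S_jf=\sum_{n\le j}f_n$. The addition theorem and the Cauchy–Schwarz inequality give

$$\|a[f]\|_\infty^2\le\sum_n(2n+1)a(n)^2\sum_{a(n)\ne0}\|f_n\|_2^2 .\tag{3}$$

The Tikhonov solution with parameter $\gamma>0$ is

$$F_\gamma^\varepsilon=\varphi_\gamma[F]+\varepsilon g_\gamma[\xi],\qquad \varphi_\gamma(n)=\frac{\sigma_n^2}{\sigma_n^2+\gamma^2},\qquad g_\gamma(n)=\frac{\sigma_n}{\sigma_n^2+\gamma^2}.$$

For $n\ge j_0$ we have $e^{-h}\le\sigma_{n+1}/\sigma_n\le e^{-h/2}$. Define the level $j=j(\gamma)$ of a small $\gamma$ by $\sigma_{j+1}<\gamma\le\sigma_j$, so that $j\sim h^{-1}\ln(1/\gamma)$. Then for all $n$

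$$|\varphi_\gamma(n)-\mathbf 1_{n\le j}|\le Ce^{-h|n-j|},\qquad g_\gamma(n)\le C\sigma_j^{-1}e^{-h|n-j|/2}.\tag{4}$$

By (2), $\mathbb E\|\xi_n\|_2^2=2n+1$ and $\mathbb E\,\xi_n(x)^2=(2n+1)/4\pi$. Applying (3) to each degree separately, we get

$$\big\{\mathbb E\|\varepsilon g_\gamma[\xi]\|_\infty^2\big\}^{1/2}\le\varepsilon\sum_n(2n+1)g_\gamma(n)\le C\varepsilon j/\sigma_j.\tag{5}$$

Write $F_j^\varepsilon$ and $\varphi_j$ when $\gamma=\sigma_j$. The differences $F_{j+1}^\varepsilon-F_j^\varepsilon$ are the wavelet details. Let $\operatorname{Av}$ denote the arithmetic mean over $j\in\mathcal J=\{N,\dots,2N-1\}$. Besides a fixed level we consider the mean $\bar F^\varepsilon$ and the level $J$ closest to it:

$$\bar F^\varepsilon=\operatorname{Av}F_j^\varepsilon,\qquad J=\text{the smallest minimizer of }\|F_j^\varepsilon-\bar F^\varepsilon\|_\infty\text{ over }j\in\mathcal J.\tag{6}$$

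*Windows.* Let $1\le W\le N$. We call $a\in C^4(\mathbb R)$ a window of width $W$ near $N$ if it vanishes outside an interval of length $O(W)$ whose points are comparable to $N$, and $a^{(l)}=O(W^{-l})$ for $l\le4$. Put

$$U_n=P_{n-1}-P_{n+1}=\frac{2n+1}{n(n+1)}(1-t^2)P_n',\qquad Q_a=\sum_n a(n)U_n.$$

The classical bounds for ultraspherical polynomials (SZEGŐ (1975), Section 7.33) read

$$|P_n(\cos\theta)|\le\min\{1,C(n\sin\theta)^{-1/2}\},\qquad |U_n(\cos\theta)|\le C(\sin\theta/n)^{1/2}.\tag{7}$$

By the three-term recurrences, multiplying $K_a(t)$ or $Q_a(t)$ by $1-t$ replaces $a(n)$ by

$$-\frac{a(n+1)-2a(n)+a(n-1)}2\mp\frac{a(n+1)-a(n-1)}{4n+2},$$

with the upper sign for $K_a$. Two such steps turn a window into a symbol of size $O(W^{-4})$ and extend its support by two degrees on each side. We estimate termwise by (7), directly if $W\theta\le1$ and after these two steps otherwise. This gives

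$$|K_a(\cos\theta)|\le\frac{CW\min\{N,(N/\sin\theta)^{1/2}\}}{(1+W\theta)^{4}},\qquad |Q_a(\cos\theta)|\le\frac{CW(\sin\theta/N)^{1/2}}{(1+W\theta)^{4}}.\tag{8}$$

In particular, a window of width $N$ acts boundedly on every $\mathcal L^p$ and maps $\mathcal L^p$ into $\mathcal L^\infty$ with norm at most $CN^{2/p}$.

*Densities.* For $F=V\rho$ we have

$$F_n=\frac1{2n+1}\int_0^1t^{n+2}\rho(t\,\cdot)_n\,dt.$$

Fix a smooth nonincreasing $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_M(u)=\chi_0(u/M)-\chi_0(2u/M)$. The function $u\mapsto\chi_M(u)Mt^{u-M/4}/(2u+1)$ is a window of width $M$, uniformly in $0<t<1$. Hence

$$\|\chi_M[F]\|_p\le CM^{-1}\int_0^1t^{M/4}\|\rho(t\,\cdot)\|_p\,t^2dt.$$

Hölder's inequality, followed by the $\mathcal L^p$–$\mathcal L^\infty$ bound for a window equal to $1$ on $[M/2,2M]$, yields

$$\|\chi_M[F]\|_p\le CM^{-2+1/p},\qquad\|\chi_M[F]\|_\infty\le CM^{-2+3/p},\qquad F\in\mathcal D_p.\tag{9}$$

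Also $\|F\|_\infty\le C$ on $\mathcal D_p$, because $p>3/2$.

Conversely, if $f$ contains only degrees in $[M/4,4M]$, then

$$f=V\rho,\qquad \rho=0\text{ outside }\{1-\tfrac2M<|y|<1-\tfrac1M\},\qquad\|\rho\|_{\mathcal L^p}\le CM^{2-1/p}\|f\|_p.\tag{10}$$

Indeed, let

$$b(u)=\frac1{2u+1}\int_{1-2/M}^{1-1/M}t^{u+2}dt$$

and take $\rho(ty)=\sum f_n(y)/b(n)$ in the shell. On $[M/8,8M]$ we have $b\asymp M^{-2}$ and $b^{(l)}=O(M^{-2-l})$. So $M^{-2}/b$ agrees on $[M/4,4M]$ with a window of width $M$, and (10) follows.

## 3 Upper error estimates

Write $F=H+f$, where $H=\chi_0(4\,\cdot/N)[F]$ has degree at most $N/2$. The function $f$ is the sum of the $\chi_M[F]$ for $M=N/2,N,2N,\dots$, and contains no degree below $N/4$. For $F\in\mathcal D_p$, (9) gives

$$\|f\|_p\le CN^{-2+1/p},\qquad\|f\|_\infty\le CN^{-2+3/p}.\tag{11}$$

Choose a smooth $\eta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, and put $\psi(u)=\eta(u)-\eta(u/2)$. Let $W_*\in(N/8,N/4]$ be a power of two, and let $W$ run over $1,2,4,\dots,W_*/2$. By (4), for $j\in\mathcal J$,

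$$\varphi_j(n)=\eta\Big(\frac{n-j}{W_*}\Big)+\sum_W\psi\Big(\frac{n-j}W\Big)+\tau_j(n),\qquad|\tau_j(n)|\le Ce^{-h|n-j|}.$$

Let $D_{j,W}$ be the operator with symbol $\psi((n-j)/W)$. On the degrees present in $f$, the first term agrees with a window of width $N$. Treating $\varphi_j[H]-H$ by (3) and (4), we obtain

$$\Big\|\varphi_j[F]-F-\sum_WD_{j,W}f-\tau_j[f]\Big\|_\infty\le C\|f\|_\infty+CNe^{-hN/2}\|F\|_\infty.\tag{12}$$

Moreover, by (3) and the Cauchy–Schwarz inequality,

$$\operatorname{Av}\|\tau_j[f]\|_\infty\le\frac CN\sum_n\sum_{j\in\mathcal J}e^{-h|n-j|}\sqrt{2n+1}\,\|f_n\|_2\le C\|f\|_2.\tag{13}$$

*A fixed level.* By (7) and (8), the kernel of $\sum_WD_{j,W}+\tau_j[\,\cdot\,]$ is bounded by $C(N/\sin\theta)^{1/2}\min\{N,1/\theta\}$. Its norm in $\mathcal L^{p'}$, where $p'<3$ is the conjugate exponent, is therefore at most $C\kappa_p(N)$, with

$$\kappa_p(N)=\begin{cases}N^{2/p},&p<4,\\ N^{1/2}\ln^{3/4}N,&p=4,\\ N^{1/2},&p>4.\end{cases}$$

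Together with (11) and (12) this gives

$$\|\varphi_j[F]-F\|_\infty\le CN^{-2+1/p}\kappa_p(N).\tag{14}$$

*The mean.* The arithmetic means $\mathcal C_m=(S_0+\dots+S_m)/(m+1)$ are uniformly bounded in the maximum norm (GRONWALL (1913); DAI, XU (2013), Chapter 2). So is $\operatorname{Av}S_j=2\mathcal C_{2N-1}-\mathcal C_{N-1}$. The estimate (13) applies equally to $\varphi_j[f]-S_jf$. Thus $\|\operatorname{Av}\varphi_j[f]\|_\infty\le C\|f\|_\infty$, and

$$\|\operatorname{Av}\varphi_j[F]-F\|_\infty\le CN^{-2+3/p}.\tag{15}$$

*A chosen level.* Here the mean must be taken outside the norm. We shall prove that for every $f\in\mathcal L^6(\Omega)$

$$\operatorname{Av}\Big\|\sum_WD_{j,W}f\Big\|_\infty\le CN^{1/3}\|f\|_6.\tag{16}$$

The difficulty is that each $W\ge N^{1/3}$ can contribute the full amount, so the triangle inequality would lose a factor $\ln N$. One ingredient follows at once from (3), since each degree occurs for $O(W)$ values of $j$:

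$$\operatorname{Av}\|D_{j,W}g\|_\infty^2\le CW^2\|g\|_2^2.\tag{17}$$

The rest takes three steps. The first derives a square function bound from an $\mathcal L^2$ bound by localization, in the manner of CHRIST (1985). The second is a discrete form of an embedding of JAWERTH (1977).

*Step 1.* Divide $\Omega$ into cells $z$ of diameter at most $C/N$ and area at least $c/N^2$. A polynomial $\Theta$ with degrees in $[N/2,3N]$ is reproduced by a window of width $N$. So, by (8),

$$\sup_z|\Theta|\le C\inf_{x\in z}\int_\Omega\frac{N^2|\Theta(y)|}{(1+N|x-y|)^4}\,d\omega(y),\qquad\text{whence}\qquad\sum_z\sup_z|\Theta|^{12}\le CN^2\|\Theta\|_{12}^{12}.$$

By (7) and Young's inequality, the projection onto degree $n$ maps $\mathcal L^{12/11}$ into $\mathcal L^{12}$ with norm at most $Cn\|P_n\|_6\le Cn^{2/3}$. Therefore $\|\Theta_n\|_{12}\le Cn^{1/3}\|\Theta_n\|_2$, an elementary case of the estimates of SOGGE (1986). If $\Theta$ contains only $O(W)$ degrees, it follows that

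$$\Big(\sum_z\sup_z|\Theta|^{12}\Big)^{1/12}\le C\sqrt{NW}\,\|\Theta\|_2.$$

For a collection $B$ of cells define the seminorm

$$\langle\Theta_j\rangle_B=\Big(\sum_{z\in B}\Big(\sum_{j\in\mathcal J}\sup_z|\Theta_j|^2\Big)^6\Big)^{1/12}.$$

If the symbols $b_j$ are bounded by $C$ and vanish for $|n-j|>2W+3$, Minkowski's inequality gives

$$\langle b_j[g]\rangle_B^2\le CNW\sum_j\|b_j[g]\|_2^2\le CNW^2\|g\|_2^2.\tag{18}$$

Now let $a_j$ be windows of width $W$ vanishing for $|n-j|>2W+1$. Group the cells into collections $B$, each lying within distance $C_1/W$ of a point $y_B$, where the $y_B$ are $1/W$-separated. With $w_B(y)=(1+W|y-y_B|)^{-4}$ we claim that

$$\langle a_j[g]\rangle_B\le C\sqrt N\,W\|gw_B\|_2.\tag{19}$$

For the part of $g$ in $\{|y-y_B|\le C_2/W\}$ this is (18). For the remaining part $\tilde g$, the two-step recurrence of Section 2 gives

$$K_{a_j}(x\cdot y)=W^{-4}|x-y|^{-4}K_{b_j}(x\cdot y)$$

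with symbols $b_j$ as in (18). Expand $|x-y|^{-4}$ in a Taylor series in $x$ about $y_B$. If $C_2$ is large enough, Cauchy's estimates show that for $|x-y_B|\le C_1/W$ and $|y-y_B|>C_2/W$

$$|x-y|^{-4}=\sum_{\mu\in\mathbb N_0^3}\Big(\frac{W(x-y_B)}{C_1}\Big)^{\mu}c_\mu(y),\qquad|c_\mu(y)|\le C2^{-|\mu|}|y-y_B|^{-4}.$$

The monomials are bounded by $1$. Applying (18) to each $W^{-4}c_\mu\tilde g$ and summing over $\mu$ proves (19).

By Hölder's inequality, $\|gw_B\|_2^{12}\le CW^{-10}\int|g|^{12}w_B^2\,d\omega$. Since $\sum_Bw_B^2\le C$, summing the twelfth powers of (19) gives

$$\sum_z\Big(\sum_j\sup_z|a_j[g]|^2\Big)^6\le CN^6W^2\|g\|_{12}^{12}.\tag{20}$$

*Step 2.* Let a function $g_W\in\mathcal L^{12}$ be given for each $W$, and put

$$v_W(j,z)=\sup_z|D_{j,W}g_W|,$$

$$m_W(z)^2=\frac1W\sum_j\Big(v_W(j,z)^2+W^2\sup_z|(D_{j+1,W}-D_{j,W})g_W|^2\Big).$$

The symbols of $W(D_{j+1,W}-D_{j,W})$ are again windows of width $W$. Hence (20) shows that $d_W(z)=Wm_W(z)^{12}$ satisfies

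$$\sum_zd_W(z)\le CN^6W^{-3}\|g_W\|_{12}^{12}.$$

Fix $z$. Clearly $\sum_jv_W^2\le Wm_W^2$. Also $\max_jv_W\le2m_W$, because on a run of $W$ consecutive indices the maximum is at most the mean plus the total variation.

For $W_1\le\dots\le W_{24}$, apply Hölder's inequality with the first four factors in $\ell^4$ and the others in $\ell^\infty$:

$$\sum_j\prod_{i=1}^{24}v_{W_i}^{1/2}\le C\prod_{i=1}^4W_i^{1/4}\prod_{i=1}^{24}\Big(\frac{d_{W_i}}{W_i}\Big)^{1/24}\le C\Big(\frac{W_1}{W_{24}}\Big)^{1/24}\sum_{i=1}^{24}d_{W_i}.$$

The last step uses that the exponents of $W_1,\dots,W_{24}$ add up to zero, while their proper partial sums are at least $1/24$. A given $W$ occurs in at most $C(k+1)^{24}$ tuples with $W_{24}/W_1=2^k$. Summing over all tuples and then over $z$, we find

$$\sum_z\sum_j\Big(\sum_Wv_W(j,z)^{1/2}\Big)^{24}\le CN^6\sum_WW^{-3}\|g_W\|_{12}^{12}.\tag{21}$$

*Step 3.* Let $\|f\|_6=1$, and let $x_j$ be a point where $|\sum_WD_{j,W}f|$ is largest. Put $t_W=(W^3/N)^{1/6}$ and, for $l\in\mathbb Z$,

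$$g_{W,l}=f\,\mathbf 1\{2^lt_W\le|f|<2^{l+1}t_W\}.$$

Then $f=\sum_lg_{W,l}$ for each $W$, and $\sum_W\|g_{W,l}\|_6^6\le2$ for each $l$. Let $u^{j,l}$ be the sequence $(|D_{j,W}g_{W,l}(x_j)|)_W$. We have

$$\|g_{W,l}\|_{12}^{12}\le C2^{6l}t_W^6\|g_{W,l}\|_6^6,\qquad\|g_{W,l}\|_2^2\le2^{-4l}t_W^{-4}\|g_{W,l}\|_6^6.$$

So (21) and (17) give, respectively,

$$\operatorname{Av}\|u^{j,l}\|_{\ell^{1/2}}^{12}\le CN^42^{6l},\qquad\operatorname{Av}\|u^{j,l}\|_{\ell^2}^2\le CN^{2/3}2^{-4l}.$$

Since $\|u\|_{\ell^1}\le\|u\|_{\ell^{1/2}}$ and $\|u\|_{\ell^1}\le\|u\|_{\ell^{1/2}}^{1/3}\|u\|_{\ell^2}^{2/3}$, Hölder's inequality yields

$$\operatorname{Av}\|u^{j,l}\|_{\ell^1}\le CN^{1/3}\min\{2^{l/2},2^{-7l/6}\}.$$

Summation over $l$ proves (16).

We return to $F\in\mathcal D_p$. For $p\ge6$, (11) gives $\|f\|_6\le CN^{-2+1/p}$. For $p\le6$ it gives $\|f\|_6\le\|f\|_p^{p/6}\|f\|_\infty^{1-p/6}\le CN^{-2+3/p-1/3}$. Thus (12), (13) and (16) imply

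$$\operatorname{Av}\|\varphi_j[F]-F\|_\infty\le CN^{-2+1/p+\max\{2/p,\,1/3\}}.\tag{22}$$

By the definition (6) of $J$,

$$\|F_J^\varepsilon-F\|_\infty\le\operatorname{Av}\|F_j^\varepsilon-\bar F^\varepsilon\|_\infty+\|\bar F^\varepsilon-F\|_\infty\le3\operatorname{Av}\|F_j^\varepsilon-F\|_\infty.$$

Finally, for $N=\lfloor L/(3h)\rfloor$ the noise term (5) is at most $CL\varepsilon^{1/3}$ for every $j\in\mathcal J$. With (14), (15) and (22) we have proved the following.

**THEOREM 3.1.** *Let $r>1$ and $3/2<p\le\infty$ be fixed, let $\xi$ satisfy (2), and put $N=\lfloor L/(3h)\rfloor$. For sufficiently small $\varepsilon$,*

$$e_p(F_N^\varepsilon)\le CL^{-2+1/p}\kappa_p(L),\qquad e_p(F_J^\varepsilon)\le CL^{-2+1/p+\max\{2/p,\,1/3\}},\qquad e_p(\bar F^\varepsilon)\le CL^{-2+3/p}.$$

*None of the three estimators requires knowledge of $p$.*

## 4 Lower error estimates

Fix a smooth function $A$ with $0\le A\le1$, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Write $Q_{\lambda,W}$ for $Q_a$ with $a(n)=A((n-\lambda)/W)$.

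*A fixed level.* Let $\gamma$ be small and $j=j(\gamma)$. By (10), each polynomial $u$ with degrees in $[M/4,4M]$, $M\asymp j$, gives

$$\sup_{F\in\mathcal D_p}\|\varphi_\gamma[F]-F\|_\infty\ge cj^{-2+1/p}\,\frac{\|\varphi_\gamma[u]-u\|_\infty}{\|u\|_p}.$$

We use three zonal functions with pole $x_0$ and evaluate the numerator at $x_0$.

* Let $u=K_{\chi_M}$ with $M=4j$. Then $\varphi_\gamma\le1/2$ on its degrees, $u(x_0)\ge cM^2$, and $\|u\|_p\le CM^{2-2/p}$ by (8). The quotient is at least $cj^{2/p}$.
* Let $u=U_j$. Then $u(x_0)=0$, $\|u\|_p\le Cj^{-1/2}$, and
$$\varphi_\gamma[u](x_0)=\varphi_\gamma(j-1)-\varphi_\gamma(j+1)\ge(1+e^{-h})^{-1}-\tfrac12>0.$$
The quotient is at least $cj^{1/2}$.
* For $p=4$, let $u=\sum Q_{j,W}$, summed over the powers of two $1\le W\le j/8$. Again $u(x_0)=0$. Since $\varphi_\gamma$ decreases on the degrees involved, each summand contributes at least $\varphi_\gamma(j-1)-\varphi_\gamma(j+1)$ to $\varphi_\gamma[u](x_0)$. By (8), $|u|\le C(\theta/j)^{1/2}\min\{j,1/\theta\}$, so $\|u\|_4\le Cj^{-1/2}\ln^{1/4}j$. The quotient is at least $cj^{1/2}\ln^{3/4}j$.

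Hence the largest bias is at least $cj^{-2+1/p}\kappa_p(j)$ for all $\gamma$ below some $\gamma_0$. The mean square error at a point is the squared bias plus the variance. If $\varepsilon\le\gamma\le\gamma_0$, then $j\le CL$. If $\gamma<\varepsilon$, the variance is at least $c\varepsilon^2g_\gamma(j)^2\ge c$. If $\gamma>\gamma_0$, a constant potential has bias at least $c$. In all cases

$$e_p(F_\gamma^\varepsilon)\ge cL^{-2+1/p}\kappa_p(L).\tag{23}$$

*Arbitrary estimators.* Take $M=4L/h$ and $F(x)=cM^{-4+3/p}K_{\chi_M}(x\cdot x_0)$. By (10), $F\in\mathcal D_p$. Its degrees are at least $2L/h$, so $\|\Lambda F\|_2\le\varepsilon$. For Gaussian noise, the laws of the data under $F$ and under $0$ have Kullback–Leibler distance at most $1/2$. The two-point argument (TSYBAKOV (2009), Chapter 2) then gives, for every estimator,

$$e_p(\hat F)\ge c\|F\|_\infty\ge cL^{-2+3/p}.\tag{24}$$

*A potential that spoils every level.* For $i\ge i_0$, with $i_0$ large, put $\lambda_i=i^{3/2}$ and $W_i=i^{1/2}$. Choose points $x_i$ successively in a fixed cap of radius $\pi/4$, each at distance at least $c/\sqrt i$ from its predecessors. A comparison of areas shows that this is possible. Let

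$$q_i(x)=Q_{\lambda_i,W_i}(x\cdot x_i).$$

By (8), $|q_i(x)|\le C\lambda_i^{-1/3}(1+W_i|x-x_i|)^{-7/2}$. The points with $M\le\lambda_i<2M$ are $cM^{-1/3}$-separated. Hence

$$\sum_{M\le\lambda_i<2M}|q_i(x)|\le CM^{-1/3},\qquad x\in\Omega.\tag{25}$$

With $a_i(n)=A((n-\lambda_i)/W_i)$, the component of degree $n$ of $q_i$ is

$$\big(a_i(n+1)-a_i(n-1)\big)P_n(x\cdot x_i).$$

Its coefficient is $O(1/W_i)$ and vanishes unless $n$ lies in $I_i=[\lambda_i-4W_i-1,\lambda_i+4W_i+1]$. Since $\lambda_{i+1}-\lambda_i\asymp W_i$, these intervals have bounded overlap.

For $\beta>-1/3$ and $M_*\le\infty$ consider the uniformly convergent sum

$$u=\sum_{\lambda_i<M_*}\lambda_i^{-\beta}q_i.\tag{26}$$

Constants may now depend on $\beta$, but not on $M_*$. We have $\|u_n\|_\infty\le C(n+1)^{-\beta-1/3}$, so (4) gives

$$\|\varphi_\gamma[u]-S_ju\|_\infty\le Cj^{-\beta-1/3},\qquad j=j(\gamma).$$

Let $j<M_*$ be large, and define $i=i(j)$ by $\lambda_i\le j<\lambda_{i+1}$. Then $j+1-\lambda_i\le3W_i$. As $q_i(x_i)=0$, telescoping gives

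$$(S_jq_i-q_i)(x_i)=a_i(j)+a_i(j+1)=2.$$

The contributions of the indices $k\ne i$ to $(S_ju-u)(x_i)$ fall into three groups.

* If $I_k$ lies to the left of $j$, the contribution is zero.
* If $I_k$ lies to the right of $j$, it is $-\lambda_k^{-\beta}q_k(x_i)$. By (25) these terms add up to $O(j^{-\beta-1/3})$.
* Boundedly many $I_k$ contain $j$. For these, the angle $\theta$ between $x_i$ and $x_k$ lies in $[cj^{-1/3},\pi/2]$. Then (7) gives $|(S_jq_k-q_k)(x_i)|\le C(j\theta)^{-1/2}\le Cj^{-1/3}$.

Consequently there is a $j_1$, independent of $M_*$, such that

$$(\varphi_\gamma[u]-u)(x_{i(j)})\ge j^{-\beta}\qquad\text{whenever }j_1\le j=j(\gamma)<M_*.\tag{27}$$

For $M$ a power of two, the part of (26) with $M\le\lambda_i<2M$ has maximum norm at most $CM^{-\beta-1/3}$. By (10) it is generated by a density of $\mathcal L^p$-norm at most

$$CM^{5/3-1/p-\beta},\tag{28}$$

and these densities occupy disjoint shells.

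*A chosen level.* Take $\beta=0$, $M_*=2L/h$ and $\delta=c_1L^{-5/3+1/p}$. By (28), $F=\delta u$ belongs to $\mathcal D_p$ if $c_1$ is small. We show that Gaussian noise cannot cancel the error (27).

The numbers $\nu_j=\varepsilon\sqrt j/\sigma_j$ grow at least geometrically for $j\ge j_1$. Let $m$ be the first such $j$ with $\nu_j>\vartheta\delta$, where $\vartheta>0$ is a small constant. Then $m\sim L/h$, so $m<M_*$. We distinguish three ranges of $\gamma$.

If $\sigma_m<\gamma\le\sigma_{j_1}$ and $j=j(\gamma)$, then by (4) the noise at $x_{i(j)}$ is bounded by

$$X_j=C\varepsilon\sigma_j^{-1}\sum_ne^{-h|n-j|/2}|\xi_n(x_{i(j)})|.$$

We have $\mathbb E\sum_{j_1\le j<m}X_j\le C\sum_{j_1\le j<m}\nu_j\le C\vartheta\delta$. Fix $\vartheta$ so that $\sum X_j\le\delta/2$ with probability at least $3/4$. On that event, (27) leaves an error of at least $\delta/2$ for all these $\gamma$.

If $\gamma\le\sigma_m$, then $g_\gamma(m)\ge1/(2\sigma_m)$. For Gaussian noise, $\|\xi_m\|_2^2\ge m$ with probability tending to one. On that event

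$$\|(F_\gamma^\varepsilon-F)_m\|_2\ge\nu_m/2-\delta\|u_m\|_2\ge(\vartheta/2-Cm^{-1/3})\,\delta.$$

If $\gamma>\sigma_{j_1}$, fix a degree $n$ at which the sum (26) with $M_*=\infty$ has a nonzero component. For small $\varepsilon$ the truncation does not change this component. So $\|(F_\gamma^\varepsilon-F)_n\|_2\ge c\delta-C\varepsilon\|\xi_n\|_2$, which exceeds $c\delta/2$ with probability tending to one.

Every function satisfies $\|g\|_\infty\ge(4\pi)^{-1/2}\|g_n\|_2$. Together with (23) and (24), the three ranges therefore give the next theorem.

**THEOREM 4.1.** *Let $r>1$ and $3/2<p\le\infty$ be fixed, and let $\varepsilon$ be sufficiently small.*

*(i) For every noise satisfying (2) and every deterministic $\gamma>0$, we have $e_p(F_\gamma^\varepsilon)\ge cL^{-2+1/p}\kappa_p(L)$.*

*(ii) For Gaussian noise, every estimator satisfies $e_p(\hat F)\ge cL^{-2+3/p}$.*

*(iii) For Gaussian noise there is an $F\in\mathcal D_p$, depending on $\varepsilon$, with*

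$$\mathbb P\Big\{\inf_{\gamma>0}\|F_\gamma^\varepsilon-F\|_\infty\ge cL^{-5/3+1/p}\Big\}\ge\frac12.$$

*By (ii) and (iii), under Gaussian noise no rule that selects one parameter $\gamma$ from the data has a better order than the rule (6).*

The construction also applies to exact data. For $p=\infty$, $\beta=5/3$ and $M_*=\infty$, (28) and the disjointness of the shells show that $u$ has a bounded density.

For $\beta=s-1/3$ with $0<s<1$ and $M_*=\infty$, the dyadic parts of $u$ have degree at most $4M$ and size $O(M^{-s})$. By Bernstein's inequality, $u$ is Hölder continuous of order $s$. Conversely, any $F$ with this smoothness lies within $O(M^{-s})$ of a polynomial of degree below $M/2$ (Jackson's theorem; see DAI, XU (2013), Chapter 4). Hence $\|\chi_M[F]\|_\infty=O(M^{-s})$, and (12), (13), (16) give $\operatorname{Av}\|\varphi_j[F]-F\|_\infty=O(N^{1/3-s})$. In view of (27) we obtain:

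**THEOREM 4.2.** *Let $r>1$ be fixed, and let $F_\gamma=\varphi_\gamma[F]$ be the Tikhonov solution from exact data.*

*(i) There is one bounded density whose potential satisfies $\|F_\gamma-F\|_\infty\ge c\ln^{-5/3}(1/\gamma)$ for all small $\gamma$.*

*(ii) For $0<s<1$, the quantity*

$$\liminf_{\gamma\to0}\ \ln^{s-1/3}(1/\gamma)\,\|F_\gamma-F\|_\infty$$

*is finite for every $F$ that is Hölder continuous of order $s$, and positive for some such $F$. Thus every such $F$ is the uniform limit of a sequence $F_{\gamma_k}$, $\gamma_k\to0$, if and only if $s>1/3$.*

## 5 Final Discussion

For Gaussian noise, Theorems 3.1 and 4.1 give the following exact orders of $e_p$.

| density in $\mathcal L^p$ | best a priori level | best a posteriori level | best estimator |
|---|---|---|---|
| $3/2<p<4$ | $L^{-2+3/p}$ | $L^{-2+3/p}$ | $L^{-2+3/p}$ |
| $p=4$ | $L^{-5/4}\ln^{3/4}L$ | $L^{-5/4}$ | $L^{-5/4}$ |
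| $4<p\le6$ | $L^{-3/2+1/p}$ | $L^{-2+3/p}$ | $L^{-2+3/p}$ |
| $6<p\le\infty$ | $L^{-3/2+1/p}$ | $L^{-5/3+1/p}$ | $L^{-2+3/p}$ |

Square-integrable densities belong to the first row, where the treatment of the level does not affect the order. Bounded densities belong to the last.

The losses come from (4). However high the level, a Tikhonov wavelet detail is carried essentially by a bounded number of degrees, so waves arriving from far away can add up at one point. The remedy needs no new wavelets. It suffices to taper the details, since

$$\bar F^\varepsilon=F_N^\varepsilon+\sum_{j=N}^{2N-2}\frac{2N-1-j}N\,(F_{j+1}^\varepsilon-F_j^\varepsilon).$$

The obstruction in Theorem 4.1(iii) is the use of one level for the whole globe. Indeed, by the intermediate value theorem, $\bar F^\varepsilon(x)=F^\varepsilon_{\gamma(x)}(x)$ for a suitable parameter $\gamma(x)$ depending on the point.

Our statements are asymptotic for fixed altitude, and we have not tracked the dependence of the constants on $h$. For the value $\varepsilon=10^{-11}$ used by FREEDEN, PEREVERZEV (2001) one has $L\approx25.3$. Apart from constants, the losses for bounded density are then $L^{1/2}\approx5.0$ and $L^{1/3}\approx2.9$.

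At an altitude of 250 km, the Tikhonov filter falls off over about $1/h\approx26$ degrees. Heuristically, choosing the level should begin to pay only when $N^{1/3}$ exceeds this width, which is far beyond the resolution of GOCE. For low orbits we therefore expect tapering to be the more useful measure.
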